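# The size of risk-neutral reformulations of risk-averse multistage stochastic programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many auxiliary nonanticipative variables are needed to write a nested measure of risk on a finite scenario tree as the minimum of an expected convex cost. For the nested mean–semideviation, if the root branches and has a positive risk coefficient, an exact reformulation needs precisely one variable fewer than there are scenarios. On uniform trees with at least three stages, an even number $N$ of children per node and a fixed coefficient, an error $\varepsilon$ on costs in $[0,1]$ saves only a fraction $O(\varepsilon+1/N)$ of these variables. The nested Average Value at Risk can be compressed. On uniform trees, with tail probability $\alpha=k/N$ and $2\le k\le N/2$, it has an exact linear reformulation with $O(\alpha\log^2(1/\alpha))$ variables per scenario. For a fixed horizon of at least three stages and a fixed small error, the optimal number per scenario is of order $\alpha\log(1/\alpha)$.

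**Keywords** dynamic measures of risk · nonanticipativity · extended formulations · expander graphs

## 1 Introduction

Scenario decomposition applies to problems whose objective is an expected value and whose scenarios are linked only by nonanticipativity. Collado, Papp and Ruszczyński [3] point out that a nested measure of risk destroys this integral form. They recover decomposition by optimizing over a whole family of risk-neutral problems.

For many other measures of risk, one risk-neutral problem suffices once a few variables are added. The static Average Value at Risk needs a single variable [16]. The same device underlies polyhedral risk measures [6, 9], expected conditional risk measures [10], and risk-averse progressive hedging [15]. It is therefore natural to ask how many additional variables would restore the integral form of a nested measure.

The obstructions known to us concern formulas valid for all distributions or all filtrations. A minimum of expectations is concave in the distribution, while a law-invariant measure of risk need not be [1]. Such a minimum cannot increase when information is added, and Kovacevic and Pflug [11] proved that compositions of conditional risk mappings rarely have this property. Dimension bounds for elicitation and surrogate losses [8, 14] concern one loss function serving a class of distributions. These results do not settle the question on a given tree, where a reformulation always exists and may treat every scenario differently. The change of measure of Liu and Shapiro [12] is of another kind, because it depends on the solution of the instance.

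We determine the required number of variables, exactly or up to constant or logarithmic factors, for the standard nested measures. To our knowledge, these are the first such bounds. The mean–semideviation admits no saving over copying the costs of all scenarios but one. The Average Value at Risk obeys the law familiar from sparse recovery: if its tail contains $k$ of $N$ equally likely outcomes, the right number of variables per node is of order $k\log(N/k)$. This holds for $2\le k\le N/2$, a fixed small error, and a fixed horizon of at least three stages. One more logarithm suffices for an exact reformulation.

Section 2 defines reformulations. In section 3 we show that their dual solutions can be mixed scenario by scenario, and in section 4 we derive lower bounds for strictly monotone measures. Section 5 constructs the small reformulations of the nested Average Value at Risk, and section 6 proves the corresponding lower bound. Section 7 returns to the example of [3]. A standard probabilistic estimate is given in the appendix.

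## 2 Risk-Neutral Reformulations

Consider a scenario tree with levels $\Omega_1,\dots,\Omega_T$, root $1$, and scenarios $s\in\Omega=\Omega_T$ of probabilities $p^s>0$. The children of a node $\nu$ form the set $C(\nu)$ and have conditional probabilities $p_{\nu\eta}$. Every nonterminal node carries a coherent measure of risk
$$\rho^\nu(V)=\max_{g\in\mathscr A(\nu)}\sum_{\eta\in C(\nu)}p_{\nu\eta}\,g_\eta V_\eta ,$$
where $\mathscr A(\nu)$ is a convex compact set of probability densities.

For a vector $Z\in\mathbb R^\Omega$ of total costs, put $V^s=Z^s$ at the leaves and $V^\nu=\rho^\nu\big((V^\eta)_{\eta\in C(\nu)}\big)$ at the other nodes. The nested risk is $R(Z)=V^1$. By [3, Thm. 1],
$$R(Z)=\max_{\delta\in\Delta}\mathbb E[\delta Z]. \tag{1}$$
Here $\Delta$ is the convex compact set of densities obtained by choosing an element of each $\mathscr A(\nu)$ and multiplying along the paths of the tree.

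Our main examples are the mean–semideviation and the Average Value at Risk:
$$\mathbb EV+\kappa\,\mathbb E(V-\mathbb EV)_+,\quad \kappa\in[0,1],\qquad\qquad \mathrm{AVaR}_\alpha(V)=\min_{t\in\mathbb R}\Big\{t+\frac1\alpha\mathbb E(V-t)_+\Big\}.$$
The densities of the first are the vectors $1+\tau-\mathbb E\tau$ with $0\le\tau\le\kappa$. Those of the second are all densities bounded by $1/\alpha$ (see [17, Ch. 6]).

A tree is *uniform* if every nonterminal node has $N\ge2$ equally likely children. We then write $n=|\Omega_{T-1}|=|\Omega|/N$. If $\alpha=k/N$ with an integer $k$, then $\mathrm{AVaR}_\alpha$ is the average of the $k$ largest outcomes.

**Definition 1** A *risk-neutral reformulation* assigns a variable $u_\nu\in\mathbb R^{d_\nu}$ to every nonterminal node, and a jointly convex function $\varphi^s(z,u^s)$ with values in $\mathbb R\cup\{+\infty\}$ to every scenario. Here $z\in\mathbb R$, and $u^s$ lists the variables on the path $s$. We set
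$$\Phi(Z,u)=\sum_{s\in\Omega}p^s\varphi^s(Z^s,u^s),\qquad F(Z)=\inf_u\Phi(Z,u).$$
The *size* is $D=\sum_\nu d_\nu$. The reformulation is *exact* if $F=R$. It has *error at most $\varepsilon$* if
$$R(Z)\le F(Z)\le R(Z)+\varepsilon\quad\text{for all }Z\in[0,1]^\Omega. \tag{2}$$

Substituting $Z^s=\langle c^s,x^s\rangle$ gives a convex risk-neutral multistage problem in the variables $(x,u)$. A two-sided error $\varepsilon/2$ is converted to (2) by adding a constant. The trivial choice $F\equiv1$ has error 1.

The functions $\varphi^s$ may depend on the whole tree and on the scenario, so they can include any fixed change of measure. Last-stage variables are not counted, since they can be minimized out inside $\varphi^s$. Our lower bounds also cover functions of the separate stage costs, because all costs before stage $T$ may be set to zero. What is excluded is a constraint that sums over the children of a node, as in the linear program (42) of [3]. Such a constraint links scenarios by something other than nonanticipativity.

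The following construction is our benchmark. For $B\subset\Omega$, let $Z_B$ equal $Z$ on $B$ and $1$ elsewhere.

**Lemma 1** *For every nonempty $B\subset\Omega$ there is a reformulation of size $|B|-1$ with $F(Z)=R(Z_B)$. In particular, there is an exact reformulation of size $|\Omega|-1$.*

*Proof* Fix $s_0\in B$. For every other $s\in B$, introduce a variable at the root, and let scenario $s$ force it to equal $Z^s$. Scenario $s_0$ can then evaluate $R(Z_B)$. It pays $R(Z_B)/p^{s_0}$, and the other scenarios pay nothing. □

## 3 Splicing of Dual Solutions

In the dual of a risk-neutral problem, each nonanticipative variable contributes one linear equation linking the scenarios. Two dual solutions can thus be mixed with scenario-dependent weights, subject to only $D$ equations. This is the mechanism of the Shapley–Folkman lemma; a related dimension count is used in [14]. Products of vectors below are taken componentwise.

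**Lemma 2** *Suppose a reformulation of size $D$ has error at most $\varepsilon$, and let $\delta\pm\sigma\in\Delta$. Then there is a subspace $L\subset\mathbb R^\Omega$ with $\dim L\ge|\Omega|-D$ such that*
$$\mathbb E[(\delta+h\sigma)Z]\le R(Z)+2\varepsilon \tag{3}$$
*for all $Z\in[0,1]^\Omega$ and all $h\in L$ with $\|h\|_\infty\le1$.*

*Proof* We may assume $D<|\Omega|$. Fix $\varepsilon'>\varepsilon$ and a finite set $\mathscr Z\subset[0,1]^\Omega$ containing $0$. For $Z\in\mathscr Z$ choose $u(Z)$ with $\Phi(Z,u(Z))\le R(Z)+\varepsilon'$.

Let $\psi^s$ be the convex envelope of the restriction of $\varphi^s$ to the points $(Z^s,u^s(Z))$, $Z\in\mathscr Z$. It is polyhedral, majorizes $\varphi^s$, agrees with it at these points, and is infinite for $z\notin[0,1]$. We regard it as a function of $z$ and the whole vector $u\in\mathbb R^D$.

For either sign, the linear program
$$\min_{Z,u}\ \sum_s p^s\big[\psi^s(Z^s,u)-(\delta^s\pm\sigma^s)Z^s\big]$$
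is feasible, and its value is nonnegative by (1) and (2). Give each scenario its own copy of $u$ and dualize the equality of the copies. Linear programming duality yields $\lambda^s_\pm\in\mathbb R^D$ and $\beta^s_\pm\in\mathbb R$ with $\mathbb E\lambda_\pm=0$, $\mathbb E\beta_\pm\ge0$, and
$$\psi^s(z,u)\ge(\delta^s\pm\sigma^s)z+\langle\lambda^s_\pm,u\rangle+\beta^s_\pm\quad\text{for all }z,u. \tag{4}$$
After lowering the constants we have $\mathbb E\beta_\pm=0$.

Define $L=\{h:\mathbb E[h(\lambda_+-\lambda_-)]=0\}$, which has codimension at most $D$. For $h\in L$ with $\|h\|_\infty\le1$, add the inequalities (4) at the points $(Z^s,u(Z))$ with the weights $p^s(1\pm h^s)/2$. The terms containing $u$ cancel, and we obtain
$$R(Z)+\varepsilon'\ge\mathbb E[(\delta+h\sigma)Z]+\tfrac12\mathbb E[h(\beta_+-\beta_-)],\qquad Z\in\mathscr Z.$$
The same inequality for $-h$ and $Z=0$ shows that the last term is at least $-\varepsilon'$. This proves (3) on $\mathscr Z$, with $\varepsilon'$ in place of $\varepsilon$.

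Now let $\varepsilon'\downarrow\varepsilon$ and let $\mathscr Z$ increase to a dense subset of the cube. Shrink the resulting subspaces to dimension $|\Omega|-D$. A subsequence of them converges, and its limit satisfies (3) by continuity. □

## 4 Strictly Monotone Measures of Risk

### 4.1 Exact Reformulations

We call $\rho^\nu$ *strictly monotone* if all elements of $\mathscr A(\nu)$ have positive coordinates.

**Theorem 1** *Consider an arbitrary finite scenario tree.*

(i) *Suppose all $\rho^\nu$ are strictly monotone, and a face $G$ of $\mathscr A(1)$ contains two points that differ in every coordinate. Then every reformulation with error $0$ has size at least $|\Omega|-\dim G$.*

(ii) *Suppose all $\rho^\nu$ are mean–semideviations with coefficients $\kappa_\nu\in[0,1]$, the root has at least two children, and $\kappa_1>0$. Then the least size of an exact reformulation is $|\Omega|-1$.*

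*Proof* (i) Fix an extreme point of $\mathscr A(\nu)$ at every nonterminal node other than the root. Let $\Delta_G\subset\Delta$ consist of the products of these densities with the elements of $G$. Then $\dim\Delta_G=\dim G$.

Suppose an element of $\Delta_G$ is the midpoint of $\delta',\delta''\in\Delta$. Its conditional density at each node is a convex combination of those of $\delta'$ and $\delta''$, with weights proportional to the masses they give to that node. The weights are positive by strict monotonicity. Hence $\delta',\delta''\in\Delta_G$.

The two given points of $G$ define $\delta\pm\sigma\in\Delta_G$ with $\sigma^s\ne0$ for all $s$. Take $L$ from Lemma 2, and let $h\in L$, $\|h\|_\infty\le1$. By (3) and homogeneity, $\mathbb E[(\delta\pm h\sigma)Z]\le R(Z)$ for all $Z\ge0$. The separation theorem, applied to $\Delta-\mathbb R^\Omega_+$, gives $\delta_\pm\in\Delta$ with
$$\delta\pm h\sigma\le\delta_\pm .$$
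In the sum of these inequalities both sides have expectation 2. Thus both are equalities, and $\delta\pm h\sigma\in\Delta_G$ by the preceding paragraph. As the map $h\mapsto h\sigma$ is injective, $|\Omega|-D\le\dim L\le\dim G$.

(ii) The densities satisfy $1+\tau_\eta-\mathbb E\tau\ge1-\kappa_\nu(1-p_{\nu\eta})>0$. Fix a child $\eta$ of the root, and let $e_\eta$ be the corresponding unit vector. We claim that $\mathscr A(1)$ has a one-dimensional face parallel to $e_\eta-p_{1\eta}\mathbb 1$.

If the root has two children, this face is $\mathscr A(1)$ itself. Otherwise, choose $V$ with mean zero which vanishes at $\eta$ and nowhere else. Maximizing $\mathbb E[(1+\tau-\mathbb E\tau)V]=\mathbb E[\tau V]$ fixes all coordinates of $\tau$ except $\tau_\eta$, and so exposes the required face.

The vector $e_\eta-p_{1\eta}\mathbb 1$ has no zero coordinate. The assertion follows from (i) and Lemma 1. □

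On a uniform tree, part (i) covers all strictly monotone measures for which $\rho^1$ is law invariant and is not the expectation. Indeed, by symmetry no coordinate is then constant on $\mathscr A(1)$, so two generic points differ in every coordinate. Taking $G=\mathscr A(1)$ we get
$$D\ge|\Omega|-N+1. \tag{5}$$

### 4.2 Approximate Reformulations

Let $e(D)$ be the infimum of the errors of reformulations of size at most $D$.

**Theorem 2** *Consider a uniform tree with $T\ge3$ and $N$ even. Suppose all nodes carry the same measure $\rho$, of one of the following types:*

(a) *the mean–semideviation with $\kappa\in(0,1]$; set $c=\kappa/48$ and $M=2$;*

(b) *$(1-\kappa)\mathbb E+\kappa\,\mathrm{AVaR}_\alpha$ with $\kappa\in(0,1)$ and $\alpha=k/N\le1/2$; set $c=\kappa(1-\kappa)/8$ and $M=1/\alpha$.*

*Then for $0\le D\le|\Omega|$,*
$$c\Big(1-\frac D{|\Omega|}-\frac1N\Big)\le e(D)\le M\Big(1-\frac D{|\Omega|}+\frac1N\Big).$$

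*Proof* For the upper bound, use Lemma 1 with a set $B$ containing $\lfloor D/n\rfloor$ children of each node in $\Omega_{T-1}$, or use $F\equiv1$ if $B$ is empty. The densities of $\rho$ are bounded by $M$. Replacing $Z$ with $Z_B$ therefore raises each value at level $T-1$ by at most $M(1-\lfloor D/n\rfloor/N)$. Monotonicity and translation equivariance carry this bound to the root.

For the lower bound, fix $\chi\in\{-1,1\}^N$ with sum zero. We use two properties of $\rho$. First, $1\pm b\chi$ are among its densities, for some $b>0$. Second, on some cube $v+[-a,a]^N\subset[0,1]^N$ we have $\rho(V)=\mathbb E[gV]$ with a fixed density $g\ge g_0$ of $\rho$.

In case (a), take
$$b=\kappa/2,\quad v=\tfrac12+\tfrac13\chi,\quad a=\tfrac16,\quad g=1+\tfrac\kappa2\chi,\quad g_0=\tfrac12.$$
On this cube the mean always separates the upper coordinates from the lower ones. In case (b), take $b=\kappa$ and $a=1/4$, and let $v$ equal $3/4$ on $k$ coordinates and $1/4$ on the others. The same $k$ coordinates are largest throughout the cube, and $g_0=1-\kappa$. In both cases $c=abg_0/2$.

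For a scenario $s$ whose last two branches have indices $i$ and $j$, put
$$\delta^s=g_j,\qquad \sigma^s=b\chi_ig_j .$$
Then $\delta\pm\sigma\in\Delta$, with the density 1 used at all earlier levels. Given a reformulation of size at most $D$ and error at most $\varepsilon$, take $L$ from Lemma 2. Let $L'$ consist of those $h\in L$ for which $\sum_{s\in C(\nu)}\delta^sh^s=0$ at every $\nu\in\Omega_{T-1}$. A vertex $h$ of the polytope $L'\cap[-1,1]^\Omega$ has at least $\dim L'\ge|\Omega|-D-n$ coordinates equal to $\pm1$.

Define $Z_0^s=v_j$ and $Z^s=v_j+a\chi_ih^s$. By the definition of $L'$, the value of $Z$ at every node of level $T-1$ is $\rho(v)$. Consequently $R(Z)=\rho(v)=\mathbb E[\delta Z]$, and (3) becomes
$$2\varepsilon\ge\mathbb E[h\sigma Z_0]+ab\,\mathbb E[\delta h^2].$$
Averaging this with the corresponding inequality for $-h$ gives $2\varepsilon\ge abg_0(|\Omega|-D-n)/|\Omega|$. □

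## 5 Compression of the Nested Average Value at Risk

In this section and the next, the tree is uniform and every node carries $\mathrm{AVaR}_\alpha$, with $\alpha=k/N$ and $1\le k\le N/2$. We write $R_\alpha$ for the nested risk.

### 5.1 The Reformulation

At each node we must account for the sum of the excesses $w_j=(V_j-t)_+$ of its children. The node will announce only a linear image $y=Aw$. Each child may then claim any excess compatible with $y$. We need a matrix for which no $k$ children can gain by making inconsistent claims.

**Definition 2** Let $\gamma\ge0$. A matrix $A$ with $N$ columns and first row $(1,\dots,1)$ is *$(k,\gamma)$-safe* if, for every $y\in A\mathbb R^N_+$ and every set $S$ of $k$ indices,
$$\sum_{j\in S}\max\{w_j:\ Aw=y,\ w\ge0\}\le(1+\gamma)y_1. \tag{6}$$

For $\gamma=0$ this is closely related to the higher rank antipodality of Naszódi, Szilágyi and Weiner [13], whose examples come from perfect hashing.

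**Lemma 3** *A $(k,\gamma)$-safe matrix with $d$ rows yields a reformulation with polyhedral functions $\varphi^s$ and $d+1$ variables per nonterminal node, such that*
$$R_\alpha\le F\le R_{\alpha/(1+\gamma)}\quad\text{on }\mathbb R^\Omega. \tag{7}$$

*Proof* Let $u_\nu=(t_\nu,y_\nu)\in\mathbb R\times\mathbb R^d$. Define $\theta_\nu=t_\nu+(1+\gamma)y_{\nu,1}/k$ at nonterminal nodes and $\theta_s=Z^s$ at the leaves. If $\eta$ is the $j$th child of $\nu$, associate with the edge $(\nu,\eta)$ the polyhedral condition
$$\text{there exists }w\ge0\text{ such that }Aw=y_\nu\text{ and }\theta_\eta\le t_\nu+w_j. \tag{8}$$
Let $\varphi^s$ equal $\theta_1$ if (8) holds on all edges of $s$, and $+\infty$ otherwise. The vectors $w$ are private to the scenario and need not agree between scenarios.

If $\Phi(Z,u)$ is finite, then (6) and (8) show that the average of $\theta_\eta$ over any $k$ children of $\nu$ is at most $\theta_\nu$. Backward induction gives $\theta_1\ge R_\alpha(Z)$.

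Conversely, let $V^\nu$ be the node values of $R_{\alpha/(1+\gamma)}(Z)$. Choose $t_\nu$ to be a minimizer in
$$V^\nu=\min_t\Big\{t+\frac{1+\gamma}k\sum_{\eta\in C(\nu)}(V^\eta-t)_+\Big\},$$
and put $y_\nu=Aw$ with $w=\big((V^\eta-t_\nu)_+\big)_{\eta\in C(\nu)}$. Then $\theta_\nu=V^\nu$ at all nodes, and (8) holds. □

### 5.2 Safe Matrices

We start from the bucket sums used in sketching and sparse recovery [2, 4]. Fix $\gamma\in(0,1]$ and put $\beta=\gamma/3$. Consider $\ell$ partitions of $I=\{1,\dots,N\}$, each into $q$ possibly empty *buckets*. Buckets of different partitions are regarded as distinct. Let $\Gamma(J)$ be the set of buckets that meet $J\subset I$. As recalled in the appendix, for
$$\ell=\big\lceil\beta^{-1}\ln\big(3eN/(2k)\big)\big\rceil,\qquad q=\lceil2e^2k/\beta\rceil \tag{9}$$
the partitions can be chosen so that
$$|\Gamma(J)|\ge(1-\beta)\ell|J|\quad\text{whenever }|J|\le2k. \tag{10}$$

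For a vector $b$ we write $b(J)=\sum_{i\in J}b_i$. The next proof adapts a matching argument from the theory of linear programming decoding [7].

**Lemma 4** *Under (10), for every $b\in\mathbb R^N_+$ and every $S\subset I$ with $|S|=k$,*
$$\sum_{j\in S}\ \min_{B\ni j}b(B\setminus\{j\})\le\gamma\,b(I),$$
*where the minimum is over the buckets containing $j$.*

*Proof* Start with $J=S$. As long as some $i\notin J$ has more than $2\beta\ell$ of its buckets in $\Gamma(J)$, add it to $J$. After $k$ additions we would have
$$|\Gamma(J)|<k\ell+k(1-2\beta)\ell=(1-\beta)\ell\cdot2k,$$
contrary to (10). The process therefore stops with $|J|<2k$.

By (10) and the fractional form of Hall's theorem, there are weights $x_{jB}\ge0$, vanishing unless $j\in J\cap B$, such that
$$\sum_Bx_{jB}=(1-\beta)\ell\quad(j\in J),\qquad\sum_jx_{jB}\le1\quad\text{for all }B.$$
For $i\in I$ consider the quantity $\sum_{B\ni i}\sum_{j\ne i}x_{jB}$. If $i\notin J$, it is at most $2\beta\ell$ by the stopping rule. If $i\in J$, it is at most $\sum_{B\ni i}(1-x_{iB})=\beta\ell$. Hence
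$$(1-\beta)\ell\sum_{j\in S}\min_{B\ni j}b(B\setminus\{j\})\le\sum_{j\in S}\sum_Bx_{jB}\,b(B\setminus\{j\})\le2\beta\ell\,b(I).$$
It remains to note that $2\beta/(1-\beta)\le\gamma$. □

Bucket sums limit how far a coordinate can be overstated. To obtain exactness we shall add rows that also limit how far it can be understated.

**Theorem 3** *There is an absolute constant $C_0$ such that, on every uniform tree and for $\alpha=k/N$ with $1\le k\le N/2$, the nested measure $R_\alpha$ has:*

(i) *for every $\gamma\in(0,1]$, a polyhedral reformulation satisfying (7), with error at most $(T-1)\gamma$ and at most $C_0\gamma^{-2}k\ln(2/\alpha)$ variables per nonterminal node;*

(ii) *an exact polyhedral reformulation with at most $C_0k\ln^2(2/\alpha)$ variables per nonterminal node.*

*Proof* (i) Let the rows of $A$ be the vector of ones and the indicators of all buckets. By (9), there are $1+\ell q=O(\gamma^{-2}k\ln(2/\alpha))$ rows. Let $W=\{w\ge0:Aw=y\}$ be nonempty. Fix $w\in W$ and define
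$$a_j=\max_{w'\in W}w'_j-w_j,\qquad b_j=w_j-\min_{w'\in W}w'_j .$$
Then $0\le b\le w$, and the left side of (6) equals $w(S)+a(S)$.

For $w'\in W$, the vector $z=w'-w$ satisfies $z\ge-b$ and has sum zero on every bucket. Thus $z_j\le b(B\setminus\{j\})$ whenever $j\in B$, and Lemma 4 gives
$$a(S)\le\gamma\,b(I). \tag{11}$$
Since $b(I)\le w(I)=y_1$, the matrix is $(k,\gamma)$-safe, and Lemma 3 applies.

To bound the error, let $V\in[0,1]^N$ and take for $t$ its $k$th largest coordinate. This choice shows that $\mathrm{AVaR}_{\alpha/(1+\gamma)}(V)\le\mathrm{AVaR}_\alpha(V)+\gamma$. By induction over the levels, $R_{\alpha/(1+\gamma)}\le R_\alpha+(T-1)\gamma$ on $[0,1]^\Omega$.

(ii) Start from the matrix of part (i) with $\gamma=1/4$. For each nonempty bucket $B$, choose unit vectors $\xi_{B,i}$, $i\in B$, in dimension $r_B=\lceil16\ln(1+|B|)\rceil$, with pairwise scalar products at most $1/2$. Normalized random sign vectors have this property with positive probability, because each pair fails with probability at most $e^{-r_B/8}$ by Hoeffding's inequality.

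Append to $A$ the rows that compute $\sum_{i\in B}w_i\xi_{B,i}$ for every bucket. The average bucket size is $N/q\le1/\alpha$. By concavity of the logarithm, the total number of rows is at most
$$1+\ell q\big(2+16\ln(1+1/\alpha)\big)=O\big(k\ln^2(2/\alpha)\big).$$

Define $W$, $w$, $a$, $b$ and $z$ as before, now for the enlarged matrix. Inequality (11) remains valid. For $j\in B$, the equations $\sum_{i\in B}z_i=0$ and $\sum_{i\in B}z_i\xi_{B,i}=0$ imply
$$z_j=\sum_{i\in B\setminus\{j\}}\big(1-2\langle\xi_{B,j},\xi_{B,i}\rangle\big)z_i .$$
All the coefficients lie in $[0,3]$, and so $z_j\ge-3\,b(B\setminus\{j\})$. Since $w'\in W$ was arbitrary, $b_j\le3\,b(B\setminus\{j\})$. Lemma 4 now yields $b(S)\le\frac34b(I)$. Together with (11) this gives
$$a(S)\le\tfrac14b(I)\le b(I\setminus S)\le w(I\setminus S).$$
Therefore $w(S)+a(S)\le y_1$. The enlarged matrix is $(k,0)$-safe, and Lemma 3 gives an exact reformulation. □

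There are fewer than $2n$ nonterminal nodes, and $kn=\alpha|\Omega|$. The exact reformulation thus has size at most $2C_0\,\alpha\ln^2(2/\alpha)\,|\Omega|$. In contrast, (5) shows that $(1-\kappa)\mathbb E+\kappa\,\mathrm{AVaR}_\alpha$ requires at least $|\Omega|-N+1$ variables for every $\kappa\in(0,1)$, however close to 1.

## 6 A Lower Bound for the Nested Average Value at Risk

If several cost vectors use the same auxiliary vector $u$, their coordinates can be exchanged within each scenario without changing the sum of the values of $\Phi$. We find such vectors by a volume argument in the manner of Danzer and Grünbaum [5], which is also used in [13].

**Lemma 5** *Let $T\ge3$, and let $r$ be an integer with $2\le r\le k$ and $rk\le N$. Put $m=\lfloor k/r\rfloor$ and $\zeta=(r-1)m/N$, and let $\mu,\tau\in(0,1)$. If a reformulation of $R_\alpha$ has error at most $\varepsilon$ and its size satisfies*
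$$\mu^D>(2\zeta^\tau)^{mn}, \tag{12}$$
*then*
$$\varepsilon\ge\frac mk\Big[(1-\mu)\big(r-(r-1)\tau\big)-1\Big]. \tag{13}$$

*Proof* Fix $\varepsilon'>\varepsilon$. Let $\mathscr S$ be the family of sets $S\subset\Omega$ that contain exactly $m$ children of each node in $\Omega_{T-1}$. For these sets $R_\alpha(\mathbb 1_S)=m/k$, so we can choose $u_S$ with $\Phi(\mathbb 1_S,u_S)\le m/k+\varepsilon'$.

Let $U$ be the convex hull of the points $u_S$. Each set $(1-\mu)u_S+\mu U$ lies in $U$ and occupies at least the fraction $\mu^D$ of its volume, measured in the affine hull of $U$. Some point $u^*$ therefore belongs to these sets for all $S$ in a subfamily $\mathscr S^*$ with $|\mathscr S^*|\ge\mu^D|\mathscr S|$.

For $S\in\mathscr S^*$, write $u^*$ as a convex combination of the points $u_{S'}$ with weight at least $1-\mu$ on $u_S$. The same combination of the vectors $\mathbb 1_{S'}$ is a vector $Z_S\in[0,1]^\Omega$, and by convexity
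$$Z_S\ge(1-\mu)\mathbb 1_S,\qquad\Phi(Z_S,u^*)\le m/k+\varepsilon'. \tag{14}$$

Next we select sets with small overlaps. Let $H$ be a union of at most $r-1$ members of $\mathscr S$. Generate a uniformly random $S\in\mathscr S$ by drawing $m$ children without replacement at each node. Any $j$ prescribed draws all fall in $H$ with probability at most $\zeta^j$. Hence
$$P\big[|S\cap H|\ge\tau mn\big]\le2^{mn}\zeta^{\tau mn}<\mu^D,$$
and some member of $\mathscr S^*$ meets $H$ in fewer than $\tau mn$ points. Choosing successively, we obtain $S_1,\dots,S_r\in\mathscr S^*$ whose union $H$ has at least $mn\big(r-(r-1)\tau\big)$ elements.

Let $Y=\max_iZ_{S_i}$, and let $Y^\nu$ be its Average Value at Risk at a node $\nu\in\Omega_{T-1}$. Since $|H\cap C(\nu)|\le rm\le k$, relation (14) gives $Y^\nu\ge(1-\mu)|H\cap C(\nu)|/k$. Thus
$$\bar Y:=\frac1n\sum_{\nu\in\Omega_{T-1}}Y^\nu\ge(1-\mu)\frac mk\big(r-(r-1)\tau\big). \tag{15}$$

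At every node of level $T-2$, select the $rk$ children with the largest values $Y^\nu$. Color them with $r$ colors, using each color $k$ times. In each scenario $s$, permute the numbers $Z^s_{S_1},\dots,Z^s_{S_r}$ to obtain $\tilde Z_1^s,\dots,\tilde Z_r^s$, in such a way that $\tilde Z_i^s=Y^s$ if the parent of $s$ has color $i$.

The value of $\tilde Z_i$ at a node of level $T-2$ is at least the average of $Y^\nu$ over its children of color $i$. At the earlier levels the Average Value at Risk dominates the expectation. By the choice of the colored nodes, the integral form of $\Phi$, and (14),
$$\bar Y\le\frac1r\sum_{i=1}^rR_\alpha(\tilde Z_i)\le\frac1r\sum_{i=1}^r\Phi(\tilde Z_i,u^*)=\frac1r\sum_{i=1}^r\Phi(Z_{S_i},u^*)\le\frac mk+\varepsilon'.$$
Combining this with (15) and letting $\varepsilon'\downarrow\varepsilon$ proves (13). □

**Theorem 4** *Consider a uniform tree with $T\ge3$, and let $\alpha=k/N$.*

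(i) *If $2\le k\le N/2$, every reformulation of $R_\alpha$ with error less than $1/24$ has size*
$$D\ge\tfrac1{28}\,\alpha\ln(2/\alpha)\,|\Omega|.$$

(ii) *Let $r\ge5$ be an integer. If $k\ge r^2$ and $\alpha\le4^{-r}$, every reformulation of $R_\alpha$ with error at most $1-4/r$ has size*
$$D\ge\frac{\alpha\ln(1/\alpha)}{4r^2\ln r}\,|\Omega|.$$

*Proof* (i) Use Lemma 5 with $r=2$, $\mu=1/10$ and $\tau=3/4$. Since $m\ge k/3$, the right side of (13) equals $m/(8k)\ge1/24$, and so (12) must fail. As $\zeta\le\alpha/2\le1/4$, we have $2\zeta^{3/4}\le\zeta^{1/4}$. Therefore
$$D\ln10\ge\frac{mn}4\ln\frac1\zeta\ge\frac{kn}{12}\ln\frac2\alpha ,$$
and $12\ln10<28$.

(ii) Take $\mu=\tau=1/r$. Now $m/k\ge(r-1)/r^2$, and the right side of (13) is at least $(r-1)(r-3)/r^2>1-4/r$. Again (12) fails. Since $2\zeta^{1/r}\le2\alpha^{1/r}\le\alpha^{1/(2r)}$ and $m\ge k/(2r)$, we get
$$D\ln r\ge\frac{kn}{4r^2}\ln\frac1\alpha. \qquad\square$$

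Theorem 3(i) with $\gamma=\varepsilon/(T-1)$ and Theorem 4(i) show that, for fixed $T\ge3$ and fixed $\varepsilon\in(0,1/24)$, the least size is
$$\Theta\big(\alpha\ln(1/\alpha)\,|\Omega|\big),$$
uniformly over $2\le k\le N/2$. By Theorem 4(ii), the same order holds for every fixed $\varepsilon\in(0,1)$, once $k$ is large enough and $\alpha$ is small enough.

The restrictions $T\ge3$ and $k\ge2$ cannot be dropped. A single variable represents the static Average Value at Risk, and also the worst-case cost, which is the case $k=1$.

## 7 Illustration

The largest assembly problem solved in [3] has three stages, $300\times300$ scenarios, and mean–semideviation measures at both levels. If $\kappa_1>0$, Theorem 1 shows that the smallest exact risk-neutral reformulation of its measure of risk has 89,999 nonanticipative variables. With equal probabilities and coefficients equal to 1, Theorem 2 shows that an error of $10^{-3}$ still requires at least 85,380. For these measures, the family of risk-neutral problems used in [3] cannot be replaced by one problem with a few more variables.

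These bounds concern reformulations of the measure of risk that are valid for all cost vectors in a cube. They do not exclude shortcuts that exploit a particular instance. Likewise, Theorem 3 counts only nonanticipative variables. Its scenario subproblems contain the private vectors in (8), and we make no claim about running times. We do not know whether the second logarithm in Theorem 3(ii) is necessary.

## A Existence of the Partitions

For completeness we give the standard random construction of unbalanced expanders (see, e.g., [2]).

**Lemma 6** *If $1\le k\le N/2$, $\beta\in(0,1)$, and $\ell,q$ are given by (9), then there are partitions satisfying (10).*

*Proof* In each partition, assign every index independently to a uniformly random bucket. Fix $J$ with $|J|=i\le2k$, and reveal the $\ell i$ assignments of its elements one by one. Each assignment hits an already occupied bucket with conditional probability at most $i/q$. If (10) fails for $J$, this happens at least $j=\lceil\beta\ell i\rceil$ times. The probability of that event is at most
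$$\binom{\ell i}{j}\Big(\frac iq\Big)^j\le\Big(\frac{ei}{\beta q}\Big)^j\le\Big(\frac i{2ek}\Big)^{\beta\ell i}\le\Big(\frac i{3eN}\Big)^i .$$
The last step uses $i\le2k$, $\beta\ell\ge1$ and $e^{-\beta\ell}\le2k/(3eN)$. There are at most $(eN/i)^i$ sets of size $i$. The total probability of failure is thus at most $\sum_{i\ge1}3^{-i}<1$. □
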